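\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[comma,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{Sharp Bounds on the Delay of Detecting\\ the Loss of Stability in Galton--Watson Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At the $k$-th step of monitoring, a stable multitype Galton--Watson process with immigration switches to a primitive mean matrix with spectral radius $\rho\ge1$. We assume finite variances and some non-degeneracy and positivity conditions. Suppose that every type affected by the change is pushed upwards and had a power tail before. Then, for most large $k$, the smallest possible detection delay is asymptotically $\sqrt{2\log k/(\kappa\log\rho)}$ if $\rho>1$ and $\log k/(\kappa\log\log k)$ if $\rho=1$, where $\kappa$ is an explicit function of the number of finite moments. If instead a type that is pushed upwards had exponential moments, or if some type is pushed downwards, the delays drop to $\log\log k/\log\rho$ and to the order $\sqrt{\log k}$. One test of level $\alpha$, which knows neither dynamics, attains all four bounds.
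\end{abstract}

\section{Introduction}

When a population is monitored, the most urgent change to detect is the loss of stability, since the population keeps growing until the alarm is raised. This paper studies how soon such a change can be detected in a multitype Galton--Watson process with immigration when only the generation sizes are observed.

We use the open-end scheme of \citet{chu}. A training sample $X_0,\dots,X_m$ is free of changes, and the change occurs at step $m+k$. For this model \citet{nedenyi} constructed CUSUM tests from estimated martingale differences. She assumes finitely many moments, for example $4+\eps$ for the conditional least squares test, and stability both before and after the change. When $k$ is a power of $m$, her Proposition 2.4 bounds the delay by a power of $m$. We ask how far the delay can be reduced under moment conditions of this kind if every sequential test is admitted and the change is drastic enough to destroy stability.

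For the changes described in Section \ref{main}, and under the non-degeneracy and positivity conditions given there, the optimal delays are as follows. Here $\rho$ is the spectral radius of the new mean matrix, which is assumed to be primitive.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c||c|c|}
\hline
 & upward change with power tails & exponential moments or a downward type\\ \hline\hline
$\rho>1$ & $\sqrt{2\log k/(\kappa\log\rho)}$ & $\log\log k/\log\rho$\\ \hline
$\rho=1$ & $\log k/(\kappa\log\log k)$ & of order $\sqrt{\log k}$\\ \hline
\end{tabular}
\end{center}
The lower bounds hold for all but a vanishing proportion of the change times, even for tests that know both dynamics. The upper bounds are attained by one test that knows neither, and whose probability of false alarm is at most $\alpha$ for every $m$. In the left column the upper bounds need only moments, with no regularity of the tails. As a consequence, for GINAR($p$) processes the best delay that finite $r$-th moments can guarantee is the one with $\kappa=r-1/2$. Thus every additional moment improves the constant, and no finite number of moments improves the order.

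We mention the most closely related papers. \citet{lai} proved that the optimal delay is logarithmic when the log-likelihood ratio grows linearly after the change. \citet{liang} extended this to a prescribed nonlinear growth function, with known pre-change distribution and mainly for independent observations. Their Gaussian example with an exponentially growing mean has a doubly logarithmic delay. We use the change of measure argument of these papers. \citet{yu} and \citet{saha} treat unknown distributions under a bound on the probability of false alarm, and \citet{tang} treat heavy-tailed and contaminated observations. In these three papers the post-change regime is stationary. \citet{horvath} monitor random coefficient autoregressions, which may be explosive, by CUSUM statistics. The offline tests of \citet{pap} for INAR($p$) processes assume stability on both sides of the change.

To our knowledge the left column of the table is new, and so is the simultaneous attainment of the four entries with unknown dynamics. Two difficulties have to be overcome. First, the growth of the likelihood ratio must be bounded from moments alone, although a lacunary offspring distribution may put its mass exactly where it is needed to imitate an outbreak. Second, the old dynamics must be estimated at population sizes that may never have been observed.

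Section \ref{main} defines the model and the test, states the results, and specializes them to GINAR($p$) processes. The proofs are in Section \ref{proofs}.

\section{Main results}\label{main}

\subsection{Multitype Galton--Watson processes}

Let $\N=\{0,1,\dots\}$, let $|x|$ be the $\ell^1$ norm, and let $e_1,\dots,e_p$ be the unit vectors of $\R^p$. Inequalities between vectors are componentwise. The process $X_n\in\N^p$ evolves by
\begin{equation}\label{model}
X_{n,i}=\sum_{l=1}^p\sum_{t=1}^{X_{n-1,l}}\xi_{i,l}(n,t)+\eta_i(n),\qquad i=1,\dots,p,\quad n\ge1.
\end{equation}
As in \citet{nedenyi}, all offspring variables $\xi_{i,l}(n,t)$ and innovations $\eta_i(n)$ are $\N$-valued and independent. They are also independent of $X_0$. A \emph{dynamics} $P$ is a list of distributions for the variables $\xi_{i,l}$ and $\eta_i$. Its $i$-th \emph{row} consists of $\xi_{i,1},\dots,\xi_{i,p},\eta_i$. We denote the transition probabilities by the same letter, so that $P(x,y)=\prod_iP_i(x,y_i)$.

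Under $\PP_\infty$ the dynamics is always $P$. Under $\PP_k$, $k\ge1$, the vectors $X_1,\dots,X_{m+k-1}$ are generated by $P$ and all later ones by another dynamics $Q$. The dynamics $P,Q$ and the law of $X_0$ are fixed, while $m\ge1$ is arbitrary.

Let $A_0=(E\xi_{i,l})$ and $b_0=(E\eta_i)$ be the means under $P$, and let $A$ and $b$ be those under $Q$. When $A$ is primitive with spectral radius $\rho=\varrho(A)$, choose positive vectors $u,w$ with $Au=\rho u$, $w^\top A=\rho w^\top$ and $w^\top u=1$. Put
\[
\Delta:=(A-A_0)u,\qquad U:=\{i:\Delta_i>0\}.
\]
After the change the population grows in the direction $u$. So $U$ is the set of types that are pushed upwards, while the types with $\Delta_i<0$ are pushed downwards.

\begin{assumption}\label{a1}
All variables of $P$ and $Q$ have finite second moments, and the following hold.
\begin{enumerate}
\item $\varrho(A_0)<1$, and for some $z_0\in\N^p$ the invariant distribution of $P$ gives positive mass to each of $z_0,z_0+e_1,\dots,z_0+e_p$.
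\item $A$ is primitive, $\rho\ge1$ and $b\ne0$.
\item For each $i\in U$, at least one of $\xi_{i,1},\dots,\xi_{i,p}$ is non-degenerate under $Q$.
\end{enumerate}
\end{assumption}

By Theorems 1 and 2 of \citet{szucs}, a stable process with finite means almost surely enters a unique aperiodic positive recurrent class. Hence the invariant distribution exists, the laws of $X_n$ under $\PP_\infty$ are tight, and the frequencies of the states converge almost surely to their invariant probabilities. The state $z_0$ exists, for instance, if every $\eta_i$ takes two consecutive values with positive probability. The set $U$ is nonempty, because $A_0u\ge\rho u$ would imply $\varrho(A_0)\ge1$.

The next assumption is used only for the lower bounds. It prevents a single transition from revealing the change.

\begin{assumption}\label{a2}
In every row $i$ in which $P$ and $Q$ differ, the variables of $P$ satisfy $\Pr(\xi_{i,l}=0)>0$ for all $l$ and, with some $C<\infty$ and for all $y\in\N$,
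\[
\Pr(\eta_i=y)\ge
\begin{cases}
e^{-C(y+1)\log(y+2)},&\rho>1,\\
e^{-C(y+1)},&\rho=1.
\end{cases}
\]
\end{assumption}

Geometric innovations are allowed in both cases, and Poisson innovations are allowed if $\rho>1$.

For a variable $\zeta$ of the old dynamics $P$ let $r(\zeta):=\sup\{r:E\zeta^r<\infty\}$, and define
\begin{equation}\label{kappa}
r_i:=\min\{r(\xi_{i,1}),\dots,r(\xi_{i,p}),\,1+r(\eta_i)\},\qquad
\kappa:=\sum_{i\in U}\Big(r_i-\frac12\Big)\in\Big[\frac32,\infty\Big].
\end{equation}
We say that row $i$ has a \emph{power tail} if $r_i<\infty$ and some variable $\zeta$ that attains the minimum in (\ref{kappa}) satisfies $\Pr(\zeta=y)\ge y^{-r(\zeta)-1-o(1)}$ as $y\to\infty$.

\subsection{Test statistics and detection delays}

A test is a stopping time $\tau\in\{1,2,\dots,\infty\}$, where $\{\tau\le n\}$ is determined by $X_0,\dots,X_{m+n}$ and possibly by an independent randomization. We call a positive sequence $d_k$ an \emph{unattainable delay} if
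\begin{equation}\label{unatt}
\lim_{K\to\infty}\ \sup_{m,\tau}\ \frac1K\sum_{k=K+1}^{2K}\PP_k(k\le\tau<k+d_k)=0.
\end{equation}
The supremum includes tests that depend on $P$, $Q$ and $K$. If $\PP_\infty(\tau<\infty)\le\alpha$, then (\ref{unatt}) gives $\PP_k(\tau<k+d_k)\le\alpha+o(1)$ for all but $o(K)$ of these $k$. Some averaging in (\ref{unatt}) is needed, since a constant $\tau$ has no delay for one value of $k$.

For $0<\kappa'<\infty$ and $k\ge3$ let
\[
D_{\kappa'}(k):=\sqrt{\frac{2\log k}{\kappa'\log\rho}}\quad\text{if }\rho>1,
\qquad
D_{\kappa'}(k):=\frac{\log k}{\kappa'\log\log k}\quad\text{if }\rho=1.
\]

\begin{theorem}\label{lower}
Let Assumptions \ref{a1} and \ref{a2} hold. Suppose that $P$ and $Q$ differ only in the rows $i\in U$, and that each of these rows has a power tail. Then $D_{\kappa'}(k)$ is unattainable for every $\kappa'>\kappa$.
\end{theorem}

We now define a test that matches this bound. Fix $\alpha\in(0,1)$. Let $N_s(x)$ be the number of $t\in\{1,\dots,s\}$ with $X_{t-1}=x$, and let $\widehat P_s(x,y)$ be the proportion of these $t$ for which $X_t=y$. Put
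\[
\delta(x,N):=\frac{1}{\sqrt N}\left(1+\sqrt{\log\frac{2^{|x|+p+1}N(N+1)}{\alpha}}\right).
\]
The confidence set $\cC_s$ consists of all dynamics $P'$, with no moment or stability restriction, such that
\[
\sup_y\big|P'(x,y)-\widehat P_s(x,y)\big|\le\delta(x,N_s(x))\qquad\text{whenever }N_s(x)\ge1.
\]

The new dynamics is represented only through the size of its martingale differences. Let
\[
\phi(t):=\frac{c_\phi}{(|t|+2)\log^2(|t|+2)},\qquad t\in\R,
\]
where $c_\phi$ is chosen so that $\sum_{t\in\Z}\phi(t)=1$. For $v\ge1$ let $\Theta_v$ be the set of pairs $(A',b')$ with all entries in $\{0,1/v,2/v,\dots,v\}$. Define
\[
F(x_0,\dots,x_d):=\sum_{v=1}^\infty\frac{1}{v(v+1)\,\#\Theta_v}\sum_{(A',b')\in\Theta_v}\ \prod_{j=1}^d\prod_{i=1}^p
\phi\big(x_{j,i}-\lfloor(A'x_{j-1}+b')_i\rfloor\big).
\]
For $1\le k\le n$ set
\[
L(k,n):=\frac{F(X_{m+k-1},\dots,X_{m+n})}{\sup_{P'\in\cC_{m+k-1}}\prod_{t=m+k}^{m+n}P'(X_{t-1},X_t)},
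\]
with the value $\infty$ if the confidence set is empty or the denominator is zero. The statistic and the rejection time are
\[
S_{m,n}:=\max_{1\le k\le n}\phi(k)L(k,n),\qquad \tau_m:=\inf\{n\ge1:S_{m,n}\ge2/\alpha\}.
\]
Weighted, restarted likelihood ratios that are minimized over the null models appear in \citet{saha}. Restricting the null models to a confidence set is the device of \citet{berger}.

We say that the delay $d_k$ is \emph{attained} if $\inf_m\PP_k(\tau_m<k+d_k)\to1$ as $k\to\infty$.

\begin{theorem}\label{upper}
\begin{enumerate}
\item For every dynamics $P$, every law of $X_0$ and every $m$, we have $\PP_\infty(\tau_m<\infty)\le\alpha$.
\item Under Assumption \ref{a1}, the delay $D_{\kappa'}(k)$ is attained for every $0<\kappa'<\kappa$.
\end{enumerate}
\end{theorem}

In particular, an attained delay satisfies $\PP_k(k\le\tau_m<k+d_k)\ge1-\alpha-o(1)$.

\begin{remark}
Here is an informal explanation of $\kappa$. In a generation of size $n$, the new dynamics places a type $i\in U$ in a window of width $\sqrt n$, at a distance of order $n$ above its old conditional mean. With an offspring tail of index $r$, the old dynamics reaches this window through one large family, with probability about $n\cdot n^{-r-1}\cdot\sqrt n=n^{1/2-r}$. An innovation has one chance instead of $n$, which accounts for the term $1+r(\eta_i)$. So the change becomes visible when the product of the generation sizes since the change reaches $k^{1/\kappa}$.
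\end{remark}

If large families cannot imitate the change, the same test is much faster, and it is again optimal.

\begin{theorem}\label{fast}
Let Assumption \ref{a1} hold. Suppose that $\Delta_i<0$ for some $i$, or that for some $i\in U$ every variable $\zeta$ in row $i$ of $P$ satisfies $Ee^{\theta\zeta}<\infty$ for some $\theta>0$. Let $0<\eps<1$ and $\omega_k\to\infty$.
\begin{enumerate}
\item If $\rho>1$, then $(1+\eps)\log\log k/\log\rho$ is attained. If Assumption \ref{a2} also holds, then $(1-\eps)\log\log k/\log\rho$ is unattainable.
\item If $\rho=1$, then $\omega_k\sqrt{\log k}$ is attained. If Assumption \ref{a2} also holds, then $\sqrt{\log k}/\omega_k$ is unattainable.
\end{enumerate}
\end{theorem}

A downward type is compatible with an outbreak. For example, if $p=2$, all entries of $A$ are $1$, and the only nonzero entry of $A_0$ is $(A_0)_{2,1}=3$, then $\rho=2$ and $\Delta_2<0$.

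\begin{remark}
For comparison, consider the conditional least squares CUSUM test of \citet{nedenyi} with tuning parameter $\gamma<1/2$, under her conditions on $P$. Let $k=\lfloor m^\chi\rfloor$ with $0<\chi<1$. By her Proposition 2.5, the statistic is $o_P(1)$ up to the change. By (\ref{moments}) below, the next $d$ residuals contribute $O_P(\rho^d)$ to the cumulated sum if $\rho>1$, and $O_P(d^2)$ if $\rho=1$. The boundary function is increasing and at least $m^{1/2-\gamma}$. So the delay of that test is at least of order $\log k$ if $\rho>1$, and at least a power of $k$ if $\rho=1$.
\end{remark}

\begin{remark}
The theorems leave some cases open. Outside the scope of Theorem \ref{fast}, we have no matching lower bound if a row with $\Delta_i=0$ changes, or if the tails are irregular or lie between power and exponential decay. Also, the test $\tau_m$ serves to show that the lower bounds are sharp. We make no claim about its computational cost.
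\end{remark}

\subsection{GINAR($p$) processes}

Consider the process
\[
Y_n=\sum_{l=1}^p\sum_{t=1}^{Y_{n-l}}\zeta_l(n,t)+\eta(n),
\]
with finite second moments before and after the change. Before the change let $\sum_lE\zeta_l<1$ and $\Pr(\eta=0)\Pr(\eta=1)>0$. After the change let $\sum_lE\zeta_l\ge1$, let $E\zeta_1$, $E\zeta_p$ and $E\eta$ be positive, and let some $\zeta_l$ be non-degenerate.

The vector $X_n=(Y_n,\dots,Y_{n-p+1})^\top$ has the form (\ref{model}), and its mean matrices are companion matrices with $\varrho(A_0)<1\le\rho$. The matrix $A$ is irreducible and has a positive diagonal entry, so it is primitive. Only the first row changes, so $U=\{1\}$. Before the change, every point of $\{0,1\}^p$ is accessible from every state. Hence Assumption \ref{a1} holds with $z_0=0$, and Theorems \ref{lower} and \ref{upper} give the following.

\begin{corollary}
Consider the GINAR($p$) setting above, and let $r\ge2$.
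\begin{enumerate}
\item If the pre-change variables have finite $r$-th moments, then $D_{\kappa'}(k)$ is attained for every $0<\kappa'<r-1/2$.
\item Take a stable INAR($p$) process with Bernoulli offspring and geometric innovations. Mix into the law of $\zeta_1$, with a weight $\delta>0$ small enough to preserve stability, the distribution on $\N$ proportional to $(y+2)^{-r-1}\log^{-2}(y+2)$. This pre-change dynamics has finite $r$-th moments. For every post-change dynamics as above, $D_{\kappa'}(k)$ is unattainable for every $\kappa'>r-1/2$.
\end{enumerate}
\end{corollary}

For $\delta=0$ the model in (ii) falls under Theorem \ref{fast}. So when $\rho>1$, an arbitrarily small perturbation raises the optimal delay from the order $\log\log k$ to the order $\sqrt{\log k}$.

\section{Theoretical details and proofs}\label{proofs}

Assumption \ref{a1} is in force unless stated otherwise. Let $Z_j$, $j\ge0$, be the process with dynamics $Q$ started from a fixed state $z$. Let $Z_j^{(l)}$ be the process with the same offspring distributions and no innovations, started from $e_l$. The positive constants $c$ and $C$ may depend on $P$, $Q$, $z$ and other fixed parameters, and may change from line to line. We write
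\[
(a_j,\beta_j):=(\rho^j,1)\quad\text{if }\rho>1,\qquad (a_j,\beta_j):=(j+1,j+1)\quad\text{if }\rho=1.
\]
If $d\sim D_{\kappa'}(k)$ as $k\to\infty$, then
\begin{equation}\label{sum}
\sum_{j=1}^d\log a_j\sim\frac{\log k}{\kappa'},\qquad d\log a_d=O(\log k),\qquad d+\log a_d=o(\log k).
\end{equation}

We use the following classical results.
\begin{itemize}
\item \emph{Kolmogorov--Yaglom theorem} \citep{joffe}. For a critical, primitive, non-singular process with finite second moments, $j\Pr(Z_j^{(l)}\ne0)$ has a positive finite limit. Given $Z_j^{(l)}\ne0$, the vector $Z_j^{(l)}/j$ converges in law to an exponential variable times $u$.
\item \emph{Esseen's inequality} \citep{petrov}. If $\zeta$ has characteristic function $\psi$ and $\theta_1>0$, then $\sup_t\Pr(t\le\zeta\le t+1)\le C(\theta_1)\int_{-\theta_1}^{\theta_1}|\psi(\theta)|\,d\theta$.
\item \emph{Kolmogorov--Rogozin inequality} \citep{petrov}. The atoms of a sum of $N$ independent copies of a non-degenerate variable have mass at most $C/\sqrt N$.
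\item \emph{Fuk--Nagaev inequality} \citep{nagaev}. A sum of $N$ independent copies of a centered variable with finite $r$-th absolute moment, $r\ge2$, is at least $t>0$ with probability at most $CNt^{-r}+e^{-ct^2/N}$.
\item \emph{Bounded differences inequality} \citep{mcdiarmid}. Suppose that a function of $N$ independent variables changes by at most $a$ when one variable is changed. Then it exceeds its mean by $t$ with probability at most $e^{-2t^2/(Na^2)}$.
\end{itemize}

\subsection{Moments and growth after the change}

Put $h(x):=w^\top x$, which is comparable to $|x|$ on $\N^p$. The martingale differences $M_j:=Z_j-AZ_{j-1}-b$ satisfy $E(|M_j|^2\mid Z_{j-1})\le C(1+|Z_{j-1}|)$. Since $Eh(Z_j)=\rho Eh(Z_{j-1})+h(b)$, we get
\begin{equation}\label{moments}
E|Z_j|\le Ca_j,\qquad E|M_j|^2\le Ca_j.
\end{equation}

\begin{lemma}\label{growth}
\begin{enumerate}
\item $1-E\exp(-\lambda|Z_j^{(l)}|)\ge c/(\lambda^{-1}+\beta_j)$ for all $l$, $j\ge0$ and $\lambda>0$.
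\item If $\rho>1$, then almost surely $\rho^{-j}Z_j^{(l)}\to W_lu$ and $\rho^{-j}Z_j\to Wu$. Each $W_l$ is non-degenerate, and $0<W<\infty$ almost surely.
\item Both $|Z_j|/a_j$ and $a_j/(1+|Z_j|)$ are $O_P(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The martingale $\rho^{-j}h(Z_j^{(l)})$ has mean $w_l$, and its $t$-th increment has variance at most $C\rho^{-t}$. So $\zeta:=|Z_j^{(l)}|$ satisfies $c\rho^j\le E\zeta\le C\rho^j$ and $E\zeta^2\le C\beta_j\rho^{2j}$. By $1-e^{-t}\ge t/(1+t)$ and the Cauchy--Schwarz inequality,
\[
1-Ee^{-\lambda\zeta}\ge E\frac{\lambda\zeta}{1+\lambda\zeta}\ge\frac{\lambda(E\zeta)^2}{E\zeta+\lambda E\zeta^2}\ge\frac{c}{\lambda^{-1}+\beta_j}.
\]

(ii) This is classical, and the argument is short. We have
\[
\rho^{-j}Z_j=(A/\rho)^jz+\sum_{t=1}^j(A/\rho)^{j-t}\rho^{-t}(M_t+b).
\]
Here $(A/\rho)^j\to uw^\top$ by primitivity, and $\sum_t\rho^{-t}|M_t+b|<\infty$ almost surely by (\ref{moments}). Dominated convergence gives a finite limit $Wu$, and the same argument applies to $Z_j^{(l)}$.

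The variable $W_l$ is the $L^2$ limit of the martingale in (i). By primitivity and Assumption \ref{a1}(iii), some increment of this martingale has positive variance. So $W_l$ is non-degenerate, and in particular $\Pr(W_l>0)>0$. Infinitely many immigrants arrive and their families are independent, so $W>0$ almost surely.

(iii) By (\ref{moments}) and (ii), only the second claim for $\rho=1$ remains. In each step an immigrant arrives with a fixed positive probability. Hence (i) gives
\[
Ee^{-\lambda|Z_j|}\le\exp\Big(-c\sum_{t=1}^j\frac1{\lambda^{-1}+t}\Big).
\]
Taking $\lambda=1/(\eps j)$ we get $\limsup_j\Pr(|Z_j|\le\eps j)\le e(1+1/\eps)^{-c}$, which tends to $0$ with $\eps$.
\end{proof}

Call a transition $(x,y)$ \emph{typical} if
\[
h(x)\ge h_0,\qquad |x-h(x)u|\le\delta_0h(x),\qquad |y-Ax-b|\le\delta_0h(x).
\]
We fix $\delta_0>0$ so small and $h_0\ge1$ so large that every typical transition satisfies $x\ge z_0$, $\min_lx_l\ge c|x|$ and
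\begin{equation}\label{gap}
\big|y_i-(A_0x+b_0)_i-\Delta_ih(x)\big|\le\tfrac12|\Delta_i|h(x)\qquad\text{whenever }\Delta_i\ne0.
\end{equation}
One more lower bound on $h_0$ is imposed in the proof of Proposition \ref{infoupper}. If row $i$ of $Q$ contains a non-degenerate offspring variable, the Kolmogorov--Rogozin inequality gives
\begin{equation}\label{atom}
Q_i(x,y_i)\le C|x|^{-1/2}\qquad\text{for typical }(x,y).
\end{equation}
Let $T_j$ be the event that $(Z_{j-1},Z_j)$ is typical.

\begin{lemma}\label{typical}
We have $\Pr(T_j)\to1$. If $\rho>1$, then almost surely $T_j$ occurs for all large $j$. If $\rho=1$, then
\begin{equation}\label{atyp}
\sup_jE\big[(1+|Z_{j-1}|+|Z_j|)\ind_{T_j^c}\big]<\infty.
\end{equation}
\end{lemma}

\begin{proof}
For $\rho>1$ the claims follow from Lemma \ref{growth}(ii). Let $\rho=1$, and put $x^\perp:=x-h(x)u$. On the invariant subspace $\{h=0\}$ the spectral radius of $A$ is less than $1$. So this subspace has a norm with $\|Ax\|\le\lambda\|x\|$ for some $\lambda<1$. Define
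\[
V(x):=\frac{\|x^\perp\|^2}{1+h(x)},\qquad x\in\N^p,
\]
and note that $V(x)\le C|x|$.

Given $Z_{j-1}=x$, let $\zeta:=M_j+b$. Then $Z_j^\perp=Ax^\perp+\zeta^\perp$, $h(Z_j)=h(x)+h(\zeta)$ and $E|\zeta|^2\le C(1+h(x))$. Choose $\eps\in(0,1)$ with $\lambda':=\lambda^2(1+\eps)/(1-\eps)<1$. If $|h(\zeta)|\le\eps(1+h(x))$, then
\[
V(Z_j)\le\lambda'V(x)+\frac{C|\zeta|^2}{1+h(x)}.
\]
Otherwise $1+h(x)\le C|\zeta|$, so $V(Z_j)\le C|Z_j|\le C|\zeta|\le C|\zeta|^2/(1+h(x))$. Thus $EV(Z_j)\le\lambda'EV(Z_{j-1})+C$, and $\sup_jEV(Z_j)<\infty$.

Now let $(x,y)$ be a transition that is not typical, and put $M:=y-Ax-b$. Whichever of the three conditions fails, we have
\[
1+h(x)\le C\Big(1+V(x)+\frac{|M|^2}{1+h(x)}\Big).
\]
Since $|M|\le1+h(x)+|M|^2/(1+h(x))$, the same bound holds for $1+|x|+|y|$. Taking expectations proves (\ref{atyp}). Finally, $\Pr(T_j^c)\le\Pr(|Z_{j-1}|\le t)+C/t$ for every $t>0$, so $\Pr(T_j^c)\to0$ by Lemma \ref{growth}(iii).
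\end{proof}

The next lemma shows that the law of $Z_j$ is spread over essentially its whole range. This is what prevents a lacunary offspring distribution from imitating the outbreak. Splitting the frequencies according to generations is familiar from local limit theorems, see \citet{dubuc}.

\begin{lemma}\label{spread}
Let $q\in\R^p$ satisfy $q^\top u\ne0$, and let $0<\eps<1$. There are events $G_j$, determined by $Z_0,\dots,Z_j$, such that $\Pr(G_j)\to1$ and
\[
\sup_{t\in\R}\Pr\big(G_j,\ t\le q^\top Z_j\le t+1\big)\le Ca_j^{-1+\eps}.
\]
\end{lemma}

\begin{proof}
Let $\psi_s^{(l)}$ be the characteristic function of $q^\top Z_s^{(l)}$. We claim that there are $\theta_0,c_1>0$ and $s_0\ge1$ such that, for all $l$ and $s\ge s_0$,
\begin{equation}\label{cf1}
|\psi_s^{(l)}(\theta)|\le e^{-c_1/\beta_s}\qquad\text{if }\ \theta_0/a_s\le|\theta|\le\theta_0/a_{s-1}.
\end{equation}
In this range $a_s|\theta|$ lies in the compact interval $[\theta_0,2\rho\theta_0]$. If $\rho>1$, the characteristic function of $q^\top Z_s^{(l)}/a_s$ converges locally uniformly to that of the non-degenerate variable $W_lq^\top u$. The limit has modulus less than $1$ in a punctured neighbourhood of $0$, so (\ref{cf1}) holds for small $\theta_0$. If $\rho=1$, the Kolmogorov--Yaglom theorem allows the same argument for the law conditioned on survival. It gives $|\psi_s^{(l)}(\theta)|\le1-c\Pr(Z_s^{(l)}\ne0)\le1-c/s$, which proves (\ref{cf1}).

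Put $\theta_1:=\theta_0/a_{s_0}$. Let $s'\ge s_0$ and $\theta_0/a_{s'}\le|\theta|\le\theta_1$, and choose $s\in[s_0,s']$ for which (\ref{cf1}) applies. By the branching property at generation $s'-s$ and Lemma \ref{growth}(i),
\begin{equation}\label{cf2}
|\psi_{s'}^{(l)}(\theta)|\le E\exp\big(-c_1|Z_{s'-s}^{(l)}|/\beta_s\big)\le1-\frac{c}{\beta_s/c_1+\beta_{s'-s}}\le e^{-c_2/\beta_{s'}}
\end{equation}
with some $c_2>0$.

For large $j$, take $s':=\lceil(1-\eps)j\rceil$ if $\rho>1$ and $s':=\lceil j^{1-\eps}\rceil$ if $\rho=1$. Then $a_{s'}\ge ca_j^{1-\eps}$. Let
\[
G_j:=\big\{|Z_{j-s'}|\ge\beta_{s'}a_j^{\eps/2}\big\}.
\]
Since $\beta_{s'}a_j^{\eps/2}=o(a_{j-s'})$, Lemma \ref{growth}(iii) gives $\Pr(G_j)\to1$. Given $Z_{j-s'}$, the families of the individuals of that generation and those of later immigrants are independent. So on $G_j$, by (\ref{cf2}), the conditional characteristic function of $q^\top Z_j$ has modulus at most $\exp(-c_2a_j^{\eps/2})$ for $\theta_0/a_{s'}\le|\theta|\le\theta_1$. By Esseen's inequality, the conditional probability of any unit interval is at most
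\[
C\big(1/a_{s'}+\exp(-c_2a_j^{\eps/2})\big)\le Ca_j^{-1+\eps}.\qedhere
\]
\end{proof}

\subsection{Estimation of the pre-change dynamics}

The branching structure lets us extrapolate from $p+1$ states to all larger ones, without any deconvolution. Write $P_x:=P(x,\cdot)$, and let $\|\cdot\|_\infty$ be the supremum norm.

\begin{lemma}\label{extra}
Let $P$ and $P'$ be arbitrary dynamics with $\|P_x-P_x'\|_\infty\le\delta$ for $x=z_0,z_0+e_1,\dots,z_0+e_p$. Then $\|P_x-P_x'\|_\infty\le(1+2|x|)\delta$ for every $x\ge z_0$.
\end{lemma}

\begin{proof}
Let $\nu_l$ and $\nu_l'$ be the laws of the offspring vector of a type $l$ individual under $P$ and $P'$. Convolution with a probability distribution does not increase the norm. Therefore
\[
(\nu_l-\nu_l')*P_{z_0}=(P_{z_0+e_l}-P'_{z_0+e_l})+\nu_l'*(P'_{z_0}-P_{z_0})
\]
has norm at most $2\delta$. For $x\ge z_0$, the law $P_x$ is the convolution of $P_{z_0}$ with a probability distribution, so $\|(\nu_l-\nu_l')*P_x\|_\infty\le2\delta$ as well. The identity
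\[
P_{x+e_l}-P'_{x+e_l}=(\nu_l-\nu_l')*P_x+\nu_l'*(P_x-P_x')
\]
now shows that each additional individual increases the error by at most $2\delta$.
\end{proof}

\begin{proposition}\label{conf}
\begin{enumerate}
\item For every dynamics $P$ and every law of $X_0$, we have $\PP_\infty(P\in\cC_s\text{ for all }s)\ge1-\alpha/2$.
\item Under Assumption \ref{a1}, with $\PP_\infty$-probability tending to $1$ as $s\to\infty$,
\[
P'(x,y)\le P(x,y)+(1+2|x|)(s+1)^{-1/3}\qquad\text{for all }P'\in\cC_s,\ x\ge z_0,\ y\in\N^p.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Construct the chain by attaching to each state $x$ an independent sample from $P_x$, whose elements are used at the successive visits to $x$. Let $f(x,N)$ be the $\ell^2$ distance between $P_x$ and the empirical distribution of the first $N$ elements. Then $Ef(x,N)\le N^{-1/2}$, and changing one element changes $f(x,N)$ by at most $\sqrt2/N$. Hence
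\begin{equation}\label{mcd}
\Pr\big(f(x,N)>N^{-1/2}+t\big)\le e^{-Nt^2}.
\end{equation}
So $f(x,N)>\delta(x,N)$ has probability at most $\alpha2^{-|x|-p-1}/(N(N+1))$. These bounds sum to $\alpha/2$ over $x\in\N^p$ and $N\ge1$, which proves (i).

Let $x$ be one of the $p+1$ states in Assumption \ref{a1}(i). Almost surely $N_s(x)/s$ has a positive limit. By (\ref{mcd}) and the Borel--Cantelli lemma, $f(x,N)\le N^{-2/5}$ for all large $N$. So almost surely, for all large $s$ and all $P'\in\cC_s$,
\[
\|P_x-P_x'\|_\infty\le f(x,N_s(x))+\delta(x,N_s(x))\le(s+1)^{-1/3}.
\]
Lemma \ref{extra} now gives (ii).
\end{proof}

\subsection{Growth of the likelihood ratio}

We first bound the information in one step from below, using moments only. Put
\[
\Phi_j:=\prod_{i=1}^p\phi(|M_{j,i}|+3).
\]

\begin{proposition}\label{infolower}
For every $0<\kappa''<\kappa$ we have $\Pr\big(\Phi_j\ge a_j^{\kappa''}P(Z_{j-1},Z_j)\big)\to1$ as $j\to\infty$.
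\end{proposition}

\begin{proof}
Write $n:=a_j$, and fix $0<\eps<1/4$. Suppose that row $i$ of $Q$ has a non-degenerate offspring variable. Then $Q_i(Z_{j-1},Z_{j,i})=O_P(n^{-1/2})$ by (\ref{atom}) and Lemmas \ref{growth} and \ref{typical}, while $M_{j,i}=O_P(n^{1/2})$ by (\ref{moments}). In any other row, $M_{j,i}$ is a centered innovation and hence $O_P(1)$. By the form of $\phi$ it follows that
\begin{equation}\label{QPhi}
Q(Z_{j-1},Z_j)/\Phi_j=O_P(n^\eps).
\end{equation}

Let $\Gamma_i:=P_i(Z_{j-1},Z_{j,i})/Q_i(Z_{j-1},Z_{j,i})$. Since $E\Gamma_i\le1$, we have $\Gamma_i=O_P(1)$ for every $i$. Now let $i\in U$, and let $r\ge2$ be such that, under $P$, $E\xi_{i,l}^r<\infty$ for all $l$ and $E\eta_i^{r-1}<\infty$. The supremum of these $r$ is $r_i$. We shall show that
\begin{equation}\label{Gamma}
\Gamma_i=O_P\big(n^{1/2-r+(r+3)\eps}\big).
\end{equation}
The proposition then follows by multiplying these bounds with (\ref{QPhi}). Indeed, we may choose the exponents $r$ so that the sum of $r-1/2$ over $U$ exceeds $\kappa''$, and then take $\eps$ small.

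Let $g(x):=((A-A_0)x+b-b_0)_i$ be the difference of the two conditional means. Put $N:=\lceil n^{1+\eps}\rceil$ and $R:=n^{1/2+\eps}$. Apply Lemma \ref{spread} with $q^\top$ equal to the $i$-th row of $A-A_0$, so that $q^\top u=\Delta_i>0$. Define
\[
H:=G_{j-1}\cap\{|Z_{j-1}|\le N,\ g(Z_{j-1})\ge n^{1-\eps}\},\qquad H':=\{|M_{j,i}|\le R\}.
\]
On $T_j$, (\ref{gap}) gives $g(Z_{j-1})+M_{j,i}\ge\Delta_ih(Z_{j-1})/2$. So $\Pr(H\cap H')\to1$ by (\ref{moments}) and Lemmas \ref{growth}--\ref{spread}.

Let $\Sigma_x$ be a variable with law $P_i(x,\cdot)$, centered at its mean. Let $\Sigma$ have the law of $\Sigma_{(N,\dots,N)}$ and be independent of the process $Z$. If $|x|\le N$, then $\Sigma$ is distributed as $\Sigma_x$ plus an independent centered variable of variance at most $CN=o(R^2)$. By Chebyshev's inequality, for large $j$ this last variable lies in $[-R,R]$ with probability at least $1/2$. Hence, for all $|x|\le N$,
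\[
E(\Gamma_i\ind_{H'}\mid Z_{j-1}=x)\le\Pr(|\Sigma_x-g(x)|\le R)\le2\Pr(|\Sigma-g(x)|\le2R).
\]
The law of $\Sigma$ does not depend on $x$. Moreover, $H$ is determined by $Z_0,\dots,Z_{j-1}$, and $R=o(n^{1-\eps})$. Integrating over $H$ and then conditioning on $\Sigma$, we obtain for large $j$
\[
E(\Gamma_i\ind_{H\cap H'})\le2\Pr\big(\Sigma\ge n^{1-\eps}/2\big)\,\sup_t\Pr\big(G_{j-1},\ |g(Z_{j-1})-t|\le2R\big).
\]
By Lemma \ref{spread}, the supremum is at most $CRn^{-1+\eps}=Cn^{-1/2+2\eps}$. To bound the other factor, apply the Fuk--Nagaev inequality to the $p$ offspring sums in $\Sigma$ and Markov's inequality to the innovation. This gives
\[
\Pr\big(\Sigma\ge n^{1-\eps}/2\big)\le CNn^{-r(1-\eps)}+pe^{-cn^{1-3\eps}}+Cn^{-(r-1)(1-\eps)}\le Cn^{1-r+(r+1)\eps}.
\]
So $E(\Gamma_i\ind_{H\cap H'})\le Cn^{1/2-r+(r+3)\eps}$, and Markov's inequality proves (\ref{Gamma}).
\end{proof}

Next we bound from above the log-likelihood ratio
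\[
\Lambda_d:=\sum_{j=1}^d\log\frac{Q(Z_{j-1},Z_j)}{P(Z_{j-1},Z_j)}.
\]

\begin{proposition}\label{infoupper}
Let Assumptions \ref{a1} and \ref{a2} hold.
\begin{enumerate}
\item We have $\Lambda_d\le O_P(d\rho^d)$ if $\rho>1$, and $\Lambda_d\le O_P(d^2)$ if $\rho=1$.
\item Under the conditions of Theorem \ref{lower}, $\Lambda_d\le(\kappa+\eps)\sum_{j=1}^d\log a_j+O_P(d)$ for every $\eps>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The unchanged rows cancel in $Q/P$. In a changed row, $P_i(x,y_i)$ is at least the probability that all offspring variables vanish and $\eta_i=y_i$. So by Assumption \ref{a2}, whenever $Q(x,y)>0$,
\begin{equation}\label{crude}
\log\frac{Q(x,y)}{P(x,y)}\le
\begin{cases}
C(1+|x|+|y|)\log(2+|y|),&\rho>1,\\
C(1+|x|+|y|),&\rho=1.
\end{cases}
\end{equation}
The claim follows from Lemma \ref{growth}(ii) if $\rho>1$, and from (\ref{moments}) if $\rho=1$.

(ii) We use the single big jump principle, see \citet{nagaev}. Let $(x,y)$ be typical, let $i\in U$, and put $t:=y_i-(A_0x+b_0)_i$. By (\ref{gap}), $c|x|\le t\le C|x|$. Let $\zeta$ be the variable in the definition of the power tail of row $i$. The sum (\ref{model}) contains at least $c|x|$ copies of $\zeta$ if it is an offspring variable, and one copy if it is the innovation.

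Fix one copy. Consider, under $P$, the event that all other summands are less than $t/2$ and that their sum is within $t/2$ of $(A_0x+b_0)_i$. By Chebyshev's inequality and a union bound, it fails with probability at most $C(1+|x|)/t^2$. This is at most $1/2$ if $h_0$ is large enough. On this event the total equals $y_i$ exactly when the chosen copy takes one particular integer value in $[t/2,3t/2]$. The resulting events for different copies are disjoint, because the chosen copy is the only summand that reaches $t/2$. By the power tail condition and (\ref{kappa}), in both cases
\[
P_i(x,y_i)\ge c|x|^{-r_i-\eps/p}.
\]

Combining this with (\ref{atom}), we get on $T_j$
\[
\log\frac{Q(Z_{j-1},Z_j)}{P(Z_{j-1},Z_j)}\le(\kappa+\eps)\log|Z_{j-1}|+C\le(\kappa+\eps)\Big(\log a_j+\frac{|Z_{j-1}|}{a_j}\Big)+C.
\]
By (\ref{moments}), $\sum_{j\le d}|Z_{j-1}|/a_j=O_P(d)$. By (\ref{crude}) and Lemma \ref{typical}, the steps that are not typical contribute at most $O_P(1)$ if $\rho>1$, and at most $O_P(d)$ if $\rho=1$.
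\end{proof}

\subsection{Proofs of the main results}

Under $\PP_k$ put $Z_j:=X_{m+k-1+j}$. Given the past, this is a process with dynamics $Q$ started from $X_{m+k-1}$. The laws of the starting state are tight over all $m$ and $k$. So an event concerning $Z$ whose probability tends to $1$ for each fixed starting state also has $\PP_k$-probability tending to $1$, uniformly in $m$ and in the time of change.

\begin{proof}[Proof of Theorem \ref{lower} and of the lower bounds in Theorem \ref{fast}]
Let $d_k$ be the sequence in question, and put $d:=\lceil\max_{K<k\le2K}d_k\rceil$. In every case $d=O(\log K)$. There is a $\lambda<1$ such that
\[
\sup_m\max_{K<k\le2K}\PP_k(\Lambda_d>\lambda\log K)\to0,\qquad K\to\infty.
\]
For Theorem \ref{lower} this holds with any $\lambda\in(\kappa/\kappa',1)$, by Proposition \ref{infoupper}(ii) and (\ref{sum}). For Theorem \ref{fast} it holds with $\lambda=1/2$ by Proposition \ref{infoupper}(i), since $d\rho^d=o(\log K)$ if $\rho>1$ and $d^2=o(\log K)$ if $\rho=1$.

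The event $E_k:=\{k\le\tau<k+d\}$ is determined by $X_0,\dots,X_{m+k-1+d}$ and the randomization. The ratio of the probabilities of such a path under $\PP_k$ and $\PP_\infty$ is $e^{\Lambda_d}$. Therefore
\[
\PP_k(E_k)\le K^\lambda\PP_\infty(E_k)+\PP_k(\Lambda_d>\lambda\log K).
\]
At most $d$ of the events $E_k$ occur together, so $\sum_k\PP_\infty(E_k)\le d$. The average in (\ref{unatt}) is thus at most $dK^{\lambda-1}+o(1)$, uniformly in $m$ and $\tau$, and this tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
(i) The function $F$ is a mixture of products of sub-probability kernels. So for each $k$, under $\PP_\infty$, the sequence
\[
\frac{F(X_{m+k-1},\dots,X_{m+n})}{\prod_{t=m+k}^{m+n}P(X_{t-1},X_t)},\qquad n\ge k-1,
\]
is a nonnegative supermartingale that starts from $1$. By the maximal inequality, it ever reaches $2/(\alpha\phi(k))$ with probability at most $\alpha\phi(k)/2$. These bounds sum to at most $\alpha/2$. If $P\in\cC_{m+k-1}$, the supermartingale dominates $L(k,n)$. Proposition \ref{conf}(i) completes the proof.

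(ii) We first derive a bound that holds for any integers $d=d(k)\to\infty$ with $\log a_d=o(\log k)$. Let $v:=\lceil a_d^3\rceil$, so that $v=k^{o(1)}$. By (\ref{moments}), $\max_{j\le d}|Z_j|\le v$ with probability tending to $1$. We work on the intersection of this event with the event in Proposition \ref{conf}(ii) for $s=m+k-1$.

For large $k$, some $(A',b')\in\Theta_v$ differs from $(A,b)$ by at most $1/v$ in every entry. For this pair and $j\le d$,
\[
\big|Z_{j,i}-\lfloor(A'Z_{j-1}+b')_i\rfloor\big|\le|M_{j,i}|+3.
\]
Since $\#\Theta_v=(v^2+1)^{p(p+1)}$ and $|M_j|\le Cv$, we obtain
\begin{equation}\label{numer}
\log F(Z_0,\dots,Z_d)\ge\sum_{j=1}^d\log\Phi_j-C\log a_d,\qquad \log\Phi_j\ge-C\log a_d.
\end{equation}
For the denominator, every $P'\in\cC_{m+k-1}$ satisfies
\[
P'(Z_{j-1},Z_j)\le2\overline P_j\quad\text{on }T_j,\qquad\text{where }\ \overline P_j:=\max\{P(Z_{j-1},Z_j),\,k^{-1/4}\}.
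\]
In the remaining steps we use $P'\le1$. So for every set $J\subset\{1,\dots,d\}$ of typical steps,
\begin{equation}\label{basic}
\log L(k,k+d-1)\ge\sum_{j\in J}\log\frac{\Phi_j}{2\overline P_j}-C(d-\#J+1)\log a_d.
\end{equation}
We have $\tau_m<k+d$ as soon as the left side reaches
\begin{equation}\label{threshold}
\log\frac{2}{\alpha\phi(k)}=(1+o(1))\log k.
\end{equation}

Now let $d:=\lfloor D_{\kappa'}(k)\rfloor$, and choose $\kappa''\in(\kappa',\kappa)$. Let $J$ be the set of typical steps $j\le d$ with $\Phi_j\ge a_j^{\kappa''}P(Z_{j-1},Z_j)$. By Lemma \ref{typical} and Proposition \ref{infolower}, $E(d-\#J)=o(d)$ for each starting state. By (\ref{numer}), for large $k$ we also have $\Phi_j\ge a_j^{\kappa''}k^{-1/4}$ for all $j\le d$. Hence $\Phi_j/\overline P_j\ge a_j^{\kappa''}$ for $j\in J$. From (\ref{basic}) and (\ref{sum}) we conclude that
\[
\log L(k,k+d-1)\ge\kappa''\sum_{j=1}^d\log a_j-o_P(d\log a_d)=\Big(\frac{\kappa''}{\kappa'}-o_P(1)\Big)\log k.
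\]
This exceeds (\ref{threshold}) with probability tending to $1$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{fast}]
Let $i$ be the row in the hypothesis. For small $\theta$ with the sign of $\Delta_i$, every variable $\zeta$ in row $i$ of $P$ satisfies $Ee^{\theta(\zeta-E\zeta)}\le e^{C\theta^2}$. For $\theta>0$ this follows from the exponential moment. For $\theta<0$ it follows from $\zeta\ge0$ and $E\zeta^2<\infty$. Fixing a sufficiently small such $\theta$, we get from (\ref{gap}) and Chernoff's bound that
\begin{equation}\label{chernoff}
P(x,y)\le P_i(x,y_i)\le\exp\big(-\tfrac12\theta\Delta_ih(x)+C\theta^2(1+|x|)\big)\le e^{-c|x|}
\end{equation}
for every typical $(x,y)$.

(i) Let $d:=\lfloor(1+\eps)\log\log k/\log\rho\rfloor$ and $J:=\{d-4,\dots,d\}$. By Lemmas \ref{growth} and \ref{typical}, with probability tending to $1$ all five steps are typical and have $|Z_{j-1}|\ge(\log k)^{1+\eps/2}$. Then $\overline P_j=k^{-1/4}$ for $j\in J$, by (\ref{chernoff}). So (\ref{numer}) and (\ref{basic}) give
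\[
\log L(k,k+d-1)\ge\tfrac54\log k-Cd^2,
\]
which exceeds (\ref{threshold}) for large $k$.

(ii) We may assume that $\omega_k\le\log\log k$. Let $d:=\lfloor\omega_k\sqrt{\log k}\rfloor$, and let $J$ be the set of typical steps $j\in(d/2,d]$ with $|Z_{j-1}|\ge\sqrt{\log k}$. Since $\sqrt{\log k}=o(d)$, Lemmas \ref{growth}(iii) and \ref{typical} show that $\Pr(j\in J)\to1$ uniformly in $j\in(d/2,d]$. Hence $\#J\ge d/4$ with probability tending to $1$. For $j\in J$, (\ref{chernoff}) gives $\overline P_j\le e^{-c\sqrt{\log k}}$. So by (\ref{numer}) and (\ref{basic}),
\[
\log L(k,k+d-1)\ge cd\sqrt{\log k}-Cd\log d\ge c\,\omega_k\log k
\]
for large $k$. This again exceeds (\ref{threshold}).
\end{proof}

\end{document}
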